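# Nonmonotone Convergence of a Lyapunov Iteration for a Stochastic Riccati Equation under Rank Conditions

Claude

*Autonomous unpublished manuscript*

We study Guo's iteration for the maximal solution $X_+$ of a Riccati equation with state-dependent noise, assuming that the equation is stabilizable and has a subsolution. Guo's theorem needs an initial matrix that stabilizes the noisy system and has a negative semidefinite residual. We ask only that it stabilize the noise-free system and lie above $X_+$ or strictly above some subsolution. Under rank conditions on the noise, the iteration converges to $X_+$ from every such matrix, even if the derivative at $X_+$ is singular. For a system with $m$ inputs and any number of states, the conditions hold for almost all choices of $m+3$ or more noise matrices. For arbitrary noise the iteration can diverge, but a safeguarded version converges from the same initial matrices.

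## 1. Introduction

Throughout, $\mathcal H$ is the real space of Hermitian matrices of order $n$, with the semidefinite ordering and the inner product $\langle X,Y\rangle=\operatorname{trace}(XY)$. A linear operator on $\mathcal H$ is *positive* if it preserves positive semidefiniteness. A matrix or operator is *stable* if its eigenvalues have negative real parts. We use $\|\cdot\|$ for the spectral norm and $\rho$ for the spectral radius.

The equation to be solved goes back to Wonham [12]. It is
$$\mathcal R(X)=A^*X+XA+\Pi(X)+C-XDX=0,\tag{1.1}$$
where $C,D\in\mathcal H$, $D\ge0$, and $\Pi$ is positive. Put $m=\operatorname{rank}D$ and
$$\mathcal L_X(H)=(A-DX)^*H+H(A-DX).$$
Then $\mathcal R'_X=\mathcal L_X+\Pi$ and
$$\mathcal R(X+H)=\mathcal R(X)+\mathcal R'_X(H)-HDH,\tag{1.2}$$
so $\mathcal R$ is concave. When $A-DX$ is stable, we have the positive operator
$$\mathcal S_X(Q)=-\mathcal L_X^{-1}(Q)=\int_0^\infty e^{s(A-DX)^*}Qe^{s(A-DX)}\,ds.$$
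A matrix $X\in\mathcal H$ is a *subsolution* if $\mathcal R(X)\ge0$, and is *stabilizing* if $\mathcal R'_X$ is stable. Our basic assumption is

**(H)** There exist a subsolution and a stabilizing matrix.

**Theorem 1.1** (Damm and Hinrichsen [3]). *Under* (H), *equation* (1.1) *has a solution $X_+$ that dominates every subsolution, and $\mathcal R'_{X_+}$ has no eigenvalue with positive real part. The Newton iterates $K_i$ from any stabilizing $K_0$ are stabilizing, satisfy $K_1\ge K_2\ge\cdots$, and converge to $X_+$.*

To avoid inverting $\mathcal R'_X$, Guo [5] proposed solving one Lyapunov equation per step:
$$\mathcal L_{X_k}(X_{k+1})=-\Pi(X_k)-X_kDX_k-C,\qquad k=0,1,\ldots.\tag{1.3}$$

**Theorem 1.2** ([5, Theorem 2.8]). *Assume* (H). *If $X_0$ is stabilizing and $\mathcal R(X_0)\le0$, then all iterates of* (1.3) *have these two properties, and they decrease to $X_+$.*

Such an $X_0$ is not easy to find. The procedure suggested in [5] needs a stabilizing matrix and one full Newton step. The iteration has been extended to rational equations [7, 8, 9], but the convergence theorems known to us still assume $\mathcal R(X_0)\le0$. Simpler initial matrices are allowed by methods that solve complete standard Riccati equations in every step [4, 7, 8]. Na and Lee [11] recently removed the analogous inequality for a related iteration in deterministic discrete-time control, using a small step size that depends on the initial data.

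We will start (1.3) from the following matrices.

**Definition 1.3.** Under (H), a matrix $X_0\in\mathcal H$ is *admissible* if $A-DX_0$ is stable and either $X_0\ge X_+$ or $X_0>\hat X$ for some subsolution $\hat X$.

The initial matrices of Theorem 1.2 are admissible. In the usual case $C\ge0$, so is every $X_0>0$ with $A-DX_0$ stable. Such a matrix can be chosen without looking at $\Pi$.

**Definition 1.4.** The operator $\Pi$ is *primitive* if, for some $\ell\ge1$, $\Pi^\ell(P)>0$ for all nonzero $P\ge0$. It is *expanding* if
$$\operatorname{rank}\Pi(P)\ge\min\{n,\ \operatorname{rank}P+m+1\}$$
for all nonzero $P\ge0$ with $DP=0$.

Our main result is Theorem 2.6. Under (H), if $\Pi$ is expanding and either $X_+$ is stabilizing or $\Pi$ is primitive, then (1.3) converges to $X_+$ from every admissible matrix. Both properties of $\Pi$ are generic when there are at least $m+3$ noise terms. Section 3 finds the exact asymptotic error in the singular case for primitive $\Pi$. Section 4 shows that the hypothesis $\mathcal R(X_0)\le0$ cannot be removed for all $\Pi$. Section 5 gives a safeguard under which (H) and admissibility suffice for all $\Pi$.

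## 2. Convergence of the iteration (1.3)

We begin with some known facts.

**Lemma 2.1** (cf. [3] and [5, Section 2]). *Let $X\in\mathcal H$ and $\mathcal T=\mathcal R'_X$.*

1. *$e^{s\mathcal T}$ is positive for $s\ge0$.*
2. *The spectral abscissa of $\mathcal T$ is an eigenvalue of $\mathcal T$ and of $\mathcal T^*$, with positive semidefinite eigenvectors. In particular, $X$ is stabilizing if $\mathcal T(Z)<0$ for some $Z\ge0$.*
3. *If $X$ is stabilizing, then $-\mathcal T^{-1}$ is positive, $A-DX$ is stable, and $\rho(\mathcal S_X\Pi)<1$.*

**Lemma 2.2.** *Let $A-DX$ be stable, $Z\in\mathcal H$, and $X'=\mathcal S_X(\Pi(Z)+XDX+C)$. Then*
$$\mathcal R(X')=\Pi(X'-Z)-(X'-X)D(X'-X).\tag{2.1}$$
*If $\mathcal R(U)+\Pi(Z-U)\ge0$ for some $U\in\mathcal H$, then $X'\ge U$ and $A-DX'$ is stable.*

*Proof.* The matrix $X'$ is the Newton successor of $X$ for the standard equation
$$A^*Y+YA+\Pi(Z)+C-YDY=0,\tag{2.2}$$
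of which $U$ is a subsolution. Apply (1.2) and Theorem 1.1 to (2.2). □

If $X_0$ is admissible, there are a subsolution $\hat X$ and $t\in(0,1]$ such that
$$X_0\ge\underline X:=(1-t)\hat X+tX_+.\tag{2.3}$$
By concavity, $\underline X$ is a subsolution. Lemma 2.2 now shows that (1.3) is well defined, with $A-DX_k$ stable and $X_k\ge\underline X$ for all $k$. The next lemma identifies the only possible limit.

**Lemma 2.3.** *Under* (H), *the only solution $\tilde X\ge\underline X$ of* (1.1) *is $X_+$.*

*Proof.* Put $\mathcal T=\mathcal R'_{\tilde X}$, $F=X_+-\tilde X$ and $E=\tilde X-\hat X$. Then $E\ge tF\ge0$. By (1.2), $\mathcal T(F)=FDF$ and $\mathcal T(E)\le0$. Hence $e^{s\mathcal T}(F)\le E/t$ for all $s\ge0$. Let
$$G=e^{\mathcal T}(F)-F=\int_0^1e^{s\mathcal T}(FDF)\,ds\ge0,\qquad \mathcal V=\ker G.$$
It suffices to prove $F\mathcal V=0$. Indeed, then $G\ge cF$ for some $c>0$, so $(1+c)^jF\le e^{j\mathcal T}(F)\le E/t$ for all $j$, and $F=0$.

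The integrand is continuous and semidefinite, so it annihilates $\mathcal V$ for each $s\in[0,1]$. Thus $DF\mathcal V=0$, and $\mathcal T(G)=e^{\mathcal T}(FDF)-FDF$ annihilates $\mathcal V$. For $x\in\mathcal V$, the equality $x^*\mathcal T(G)x=0$ gives $\Pi(G)x=0$. Then $\mathcal T(G)x=0$ gives $(A-D\tilde X)x\in\mathcal V$. Any $M\ge0$ with $M\mathcal V=0$ is bounded by a multiple of $G$, and therefore satisfies $\mathcal T(M)\mathcal V=0$.

Let $P$ be the orthogonal projection onto $F^{1/2}\mathcal V$ and put $Z=F^{1/2}PF^{1/2}$, so that $F-Z$ is a shorted operator in the sense of [1]. We have
$$0\le Z\le F,\qquad (F-Z)\mathcal V=0,\qquad DZ=0,\qquad \mathbb C^n=\mathcal V+\ker Z.$$
The matrix $\mathcal T(Z)=FDF-\mathcal T(F-Z)$ annihilates $\mathcal V$, and $x^*\mathcal T(Z)x=x^*\Pi(Z)x\ge0$ on $\ker Z$. So $\mathcal T(Z)\ge0$. Since $DZ=0$, we get $\mathcal R'_K(Z)=\mathcal T(Z)\ge0$ for a stabilizing $K$. Hence $Z\le0$, so $Z=0$ and $F\mathcal V=0$. □

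The substitution $X\mapsto X-U$ replaces $A$ by $A-DU$ and $C$ by $\mathcal R(U)$, and commutes with the iteration. We will use it to arrange that
$$C\ge0,\qquad X_k\ge0,\qquad A-DX_k\text{ is stable},\qquad Q_k:=\Pi(X_k)+C>0\tag{2.4}$$
for all $k\ge0$. Write $\mathcal L_k=\mathcal L_{X_k}$, $\mathcal S_k=\mathcal S_{X_k}$ and $\Delta_k=(X_k-X_{k-1})D(X_k-X_{k-1})$. By (1.3) and (2.1),
$$-\mathcal L_k(X_{k+1})=Q_k+X_kDX_k,\qquad -\mathcal L_k(X_k)=Q_{k-1}+X_kDX_k+\Delta_k.\tag{2.5}$$

The iterates need not be monotone, but the numbers
$$\theta_k=\min\{\theta\ge1:\ Q_k\le\theta Q_{k-1}\},\qquad k\ge1,$$
are. Ratios of this Collatz–Wielandt type have been used for related iterations in [10, 11]. For $j\ge k\ge1$, put $W_{k,j}=\theta_kX_j-X_{j+1}$. Then
$$\theta_kQ_j-Q_{j+1}=\Pi(W_{k,j})+(\theta_k-1)C.\tag{2.6}$$

**Lemma 2.4.** *Assume* (2.4). *Then $\theta_{k+1}\le\theta_k$, $W_{k,j}\ge0$, and*
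$$W_{k,k}\ge\mathcal S_k(\Delta_k),\qquad -\mathcal L_{j+1}(W_{k,j+1})\ge\Pi(W_{k,j}).\tag{2.7}$$
*If $\prod\theta_k<\infty$, then $X_k$ converges to a solution of* (1.1). *If $\prod\theta_k=\infty$, then*
$$\lambda_{\min}\big(\Pi(W_{k,j})\big)\le(\theta_k-\theta_{j+1})\|Q_j\|.\tag{2.8}$$

*Proof.* By (2.5),
$$-\mathcal L_j(W_{k,j})=\theta_kQ_{j-1}-Q_j+(\theta_k-1)X_jDX_j+\theta_k\Delta_j.$$
The case $j=k$ gives the first part of (2.7), and then (2.6) gives $\theta_{k+1}\le\theta_k$. So $W_{k,j}\ge W_{j,j}\ge0$. The same identity and (2.6) give the second part of (2.7).

The matrices $X_{k+1}/(\theta_1\cdots\theta_k)\ge0$ decrease, so $X_k$ converges if the product is finite. The limit solves (1.1) by (1.3). If the product is infinite, every $\theta_j$ exceeds $1$, so $\theta_{j+1}Q_j-Q_{j+1}$ is singular. Evaluating (2.6) at a unit null vector of this matrix gives (2.8). □

The central step is to exclude growth to infinity.

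**Lemma 2.5.** *Assume* (H) *and* (2.4). *If $\Pi$ is expanding, then $\{X_k\}$ is bounded.*

*Proof.* Fix a stabilizing $K$. If $D=0$, then $X_{k+1}=\mathcal S_K(\Pi(X_k)+C)$ and Lemma 2.1 applies. So let $D=BB^*$, where $B$ has $m\ge1$ independent columns. Suppose that $\mu_k=\max_{j\le k}\|X_j\|\to\infty$. Then $\prod\theta_k=\infty$, and $\mu_{k+1}\le\theta_1\mu_k$ for $k\ge1$.

Put $Y_k=B^*X_k$, $T_k=Y_k-Y_{k-1}$, $G_k=Y_kB$ and $J_k=G_k-G_{k-1}$. By (2.5),
$$\Gamma_k:=A^*X_k+X_kA+Q_{k-1}=Y_k^*Y_k-T_k^*T_k,\qquad \Gamma_k=O(\mu_k).\tag{2.9}$$

*Step 1: $DX_k=o(\mu_k)$.* Let $x$ be a unit eigenvector of $G_k$ for the eigenvalue $g_k=\|G_k\|$. If $k\ge2$ and $g_k\ge g_{k-1}$, then $G_k\le\theta_1G_{k-1}$ gives
$$x^*B^*\Gamma_kBx=2g_k\,x^*G_{k-1}x-x^*G_{k-1}^2x\ge g_k\,x^*G_{k-1}x\ge g_k^2/\theta_1.$$
Thus $g_k\le\max\{g_{k-1},c\sqrt{\mu_k}\}$ for a constant $c$, and $g_k=O(\sqrt{\mu_k})$. It follows that $\|Y_k\|^2\le\mu_kg_k=O(\mu_k^{3/2})$.

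*Step 2: a rank inequality.* Suppose that $M_k\to M\ge0$, $M_k'\to M'\ge0$, and $-\mathcal L_{Z_k}(M_k')\ge\Pi(M_k)$ for some $Z_k\in\mathcal H$, not necessarily bounded. We claim that
$$M\ne0,\quad DM=0,\quad \Pi(M)\text{ singular}\quad\Longrightarrow\quad\operatorname{rank}M'>\operatorname{rank}M.\tag{2.10}$$
Choose subspaces of dimension $n-m$ in $\ker(DZ_k)$. A subsequence converges to a subspace $\mathcal U$ of the same dimension, on which the form $A^*M'+M'A+\Pi(M)$ is nonpositive. Hence $\mathcal U\cap\ker M'\subset\ker\Pi(M)$, and so $\operatorname{rank}\Pi(M)\le\operatorname{rank}M'+m$. Since $\Pi$ is expanding, (2.10) follows.

*Step 3: $W_{k,k}=o(\mu_k)$.* Otherwise, along a subsequence, $W_{k,k+i}/\mu_k\to M^{(i)}\ge0$ for $i=0,\ldots,n$, with $M^{(0)}\ne0$. Step 1 gives $DM^{(i)}=0$. Since $\theta_k$ has a limit $\theta\ge1$, (2.8) shows that each $\Pi(M^{(i)})$ is singular. By (2.7) and (2.10), the ranks of the $M^{(i)}$ increase strictly. Thus $\operatorname{rank}M^{(n)}>n$, which is impossible.

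From now on, $k$ runs through a subsequence with $\|X_k\|=\mu_k$ and $X_k/\mu_k\to P$. Then $P\ge0$, $\|P\|=1$ and $DP=0$. By Step 3, $X_{k-1}/\mu_k\to P/\theta$. Since $-\mathcal L_k(X_k)\ge\Pi(X_{k-1})$, we can apply (2.10) with $M=P/\theta$ and $M'=P$. These have equal rank, so $\Pi(P)>0$.

*Step 4: $\Delta_k=O(\mu_k)$.* As $PB=0$,
$$(G_k^2-J_k^2)/\mu_k=B^*\Gamma_kB/\mu_k\to B^*\Pi(P)B/\theta>0.$$
Together with $G_k^2=O(\mu_k)$, this gives $\|G_k^{-1}\|=O(\mu_k^{-1/2})$ and $\|G_k^{-1}J_k\|\le q$ for some fixed $q<1$ and all large $k$. From $B^*\Gamma_k=G_kY_k-J_kT_k$ and (2.9) we get
$$\|Y_k\|\le q\|T_k\|+O(\sqrt{\mu_k}),\qquad \|T_k\|\le\|Y_k\|+O(\sqrt{\mu_k}).$$
So $\Delta_k=T_k^*T_k=O(\mu_k)$.

*Step 5: comparison with $K$.* By (2.9),
$$(A-DX_k)^*X_k+X_k(A-DK)=-(Q_{k-1}+X_kDK+\Delta_k).$$
Therefore
$$X_k=\int_0^\infty e^{s(A-DX_k)^*}(Q_{k-1}+X_kDK+\Delta_k)e^{s(A-DK)}\,ds.$$
For a unit vector $x$, the Cauchy–Schwarz inequality yields
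$$x^*X_kx\le\tfrac12x^*\mathcal S_k(Q_{k-1}+X_kDX_k)x+\tfrac12x^*\mathcal S_K(Q_{k-1}+KDK)x+\big(\|\mathcal S_k(\Delta_k)\|\,\|\mathcal S_K(\Delta_k)\|\big)^{1/2}.$$
The first term is at most $\frac12x^*X_kx$ by (2.5). The last is $o(\mu_k)$ by (2.7) and Steps 3 and 4. Dividing by $\mu_k$ and taking limits gives $P\le\theta^{-1}\mathcal S_K\Pi(P)$. Since $\mathcal S_K\Pi$ is positive with spectral radius less than $1$, we obtain $P=0$, a contradiction. □

We can now prove the main result.

**Theorem 2.6.** *Assume* (H), *and assume that $X_+$ is stabilizing or $\Pi$ is primitive. For every admissible $X_0$, the iteration* (1.3) *defines a sequence with the following properties.*

1. *$A-DX_k$ is stable for all $k\ge0$.*
2. *$X_k\to X_+$ if and only if $\{X_k\}$ is bounded.*
3. *If $\Pi$ is expanding, then $X_k\to X_+$.*

*Proof.* Item 1 was noted after (2.3). We next arrange (2.4).

If $X_+$ is stabilizing, put $V=-(\mathcal R'_{X_+})^{-1}(I)\ge0$. Then $\mathcal R(X_+-\epsilon V)=\epsilon I-\epsilon^2VDV>0$ for small $\epsilon>0$. By concavity, $U=\underline X-t\epsilon V\le X_0$ satisfies $\mathcal R(U)>0$. Shifting by $U$ gives (2.4) with $C>0$.

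If $\Pi$ is primitive, we may assume $X_0\ne X_+$. There is then a subsolution $U\le X_0$ with $U\ne X_0$, and we shift by it. For any matrix $F$ and any $Q\ge0$, comparison of kernels shows that
$$\mathcal I_F(Q):=\int_0^1e^{sF^*}Qe^{sF}ds\ge cQ\quad\text{for some }c=c(F,Q)>0.\tag{2.11}$$
Since $X_{k+1}\ge\mathcal S_k\Pi(X_k)$, the matrix $Q_k$ dominates a positive multiple of $\Pi^{k+1}(X_0)$. So (2.4) holds after finitely many terms are discarded.

By Lemmas 2.3–2.5, it remains to prove that $\prod\theta_k<\infty$ when $\{X_k\}$ is bounded.

If $C>0$, we argue as in [11]. There is $a\in(0,1]$ with $C\ge aQ_k$ for all $k$. Then (2.6) gives $\theta_{k+1}-1\le(1-a)(\theta_k-1)$, and the product is finite.

Let $\Pi$ be primitive, with $\ell$ as in Definition 1.4, and suppose that the product is infinite. By (2.11), the matrix
$$\Pi\,\mathcal I_{F_{\ell-1}}\Pi\cdots\mathcal I_{F_1}\Pi(P)$$
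is positive definite for all $F_i$ and all nonzero $P\ge0$. By compactness, it is at least $\delta\|P\|I$, with a fixed $\delta>0$, when the $F_i$ belong to the bounded set $\{A-DX_j:j\ge0\}$. Hence (2.7) and (2.8) give
$$\delta\|W_{k,k}\|\le\lambda_{\min}\big(\Pi(W_{k,k+\ell-1})\big)\le(\theta_k-\theta_{k+\ell})\,\theta_1^\ell\|Q_{k-1}\|.$$
By (2.5), $\|Q_{k-1}\|\le(2\|A\|+\|D\|\|X_k\|)\|X_k\|$. Since $\sum_k(\theta_k-\theta_{k+\ell})<\infty$, we have $\|W_{k,k}\|\le\epsilon_k\|X_k\|$ with $\sum\epsilon_k<\infty$. Thus
$$\|X_{k+1}\|\ge\theta_k(1-\epsilon_k)\|X_k\|.$$
As $X_k>0$ for $k\ge1$, this forces $\|X_k\|\to\infty$, a contradiction. □

Every $\Pi$ is expanding if $D>0$. The hypotheses also hold generically with a number of noise terms that does not depend on $n$.

**Corollary 2.7.** *Fix $D$ and $r\ge m+3$, and let $\Pi(X)=\sum_{i=1}^rN_i^*XN_i$. For all $(N_1,\ldots,N_r)$ outside a proper algebraic set, and hence for almost all real or complex tuples, $\Pi$ is primitive and expanding. For these tuples and all $A,C$ satisfying* (H), *the iteration* (1.3) *converges to $X_+$ from every admissible matrix.*

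*Proof.* The range of $\Pi(P)$ is $\sum_iN_i^*\operatorname{range}P$. If $\Pi$ is not expanding, there are therefore subspaces $\mathcal U\subset\ker D$ and $\mathcal W$, of dimensions $p\ge1$ and $q=\min\{p+m,n-1\}$, with $N_i^*\mathcal U\subset\mathcal W$ for all $i$.

For fixed subspaces these are $rp(n-q)$ independent linear conditions. The pairs $(\mathcal U,\mathcal W)$ form a projective variety of dimension
$$p(n-m-p)+q(n-q)\le(m+2)\,p(n-q).$$
So the exceptional tuples lie in an algebraic set of positive codimension.

The same count with $D$ replaced by $0$ shows that, generically, $\operatorname{rank}\Pi(P)\ge\min\{n,\operatorname{rank}P+1\}$ for all nonzero $P\ge0$. This implies primitivity. □

**Remark 2.8.** Some lower bound on $X_0$ is needed. For $n=1$, $A=-\frac12$, $\Pi(X)=2X$, $C=0$ and $D=1$, the iteration stays at $X_0=0$, although $A-DX_0$ is stable and $X_+=1$. We do not know whether $m+3$ can be lowered in the convergence statement, or whether item 2 of Theorem 2.6 holds under (H) alone.

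## 3. Convergence rate in the singular case

If $X_+$ is stabilizing and $X_k\to X_+$, the local argument of [5, Theorem 3.3] applies unchanged and gives
$$\limsup_{k\to\infty}\|X_k-X_+\|^{1/k}\le\rho(\mathcal S_{X_+}\Pi)<1.$$
When $\mathcal R'_{X_+}$ is singular and $\mathcal L_{X_+}$ is not, sublinear convergence was predicted in [5] and observed in examples. For primitive $\Pi$ we can determine the leading term.

**Theorem 3.1.** *Assume* (H). *Let $\Pi$ be primitive and $\mathcal R'_{X_+}$ singular, and let $V,W\ge0$ be nonzero null vectors of $\mathcal R'_{X_+}$ and its adjoint, respectively. Let $X_0\ge X_+$ be admissible, with $X_0\ne X_+$. If $\{X_k\}$ is bounded, in particular if $\Pi$ is expanding, then*
$$\lim_{k\to\infty}k(X_k-X_+)=\frac{\langle W,\Pi(V)\rangle}{\langle W,VDV\rangle}\,V>0.$$

*Proof.* For $x\in\ker V$ we have $x^*\Pi(V)x=x^*\mathcal R'_{X_+}(V)x=0$. So $\Pi(V)\le cV$ for some $c>0$, and
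$$0<\Pi^\ell(V)\le c^{\ell-1}\Pi(V)\le c^\ell V.$$
In the same way $W>0$. Since $\mathcal L_{X_+}(V)=-\Pi(V)<0$, the matrix $A-DX_+$ is stable. Also $DV\ne0$, for otherwise $\mathcal R'_K(V)=0$ for a stabilizing $K$.

The operator $\mathcal T=\mathcal S_{X_+}\Pi$ fixes $V$ and is primitive by (2.11). By the Perron–Frobenius theorem for cones [2], its eigenvalue $1$ is simple and all others lie in the open unit disc. Put
$$\varphi(X)=\langle W,\Pi(X)\rangle=-\langle W,\mathcal L_{X_+}(X)\rangle,$$
and scale $V$ so that $\varphi(V)=1$. Then $\varphi(\mathcal S_{X_+}(Q))=\langle W,Q\rangle$ and $\varphi\circ\mathcal T=\varphi$. On positive semidefinite matrices, $\varphi$ is equivalent to the norm.

The errors $E_k=X_k-X_+\ge0$ are nonzero, because $E_{k+1}\ge\mathcal S_k\Pi(E_k)$. They tend to zero by Theorem 2.6 and satisfy
$$E_{k+1}=\mathcal T(E_k)-\mathcal S_{X_+}(E_kDE_{k+1}+E_{k+1}DE_k-E_kDE_k).\tag{3.1}$$
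With $\varphi_k=\varphi(E_k)$, it follows that $\varphi_{k+1}/\varphi_k\to1$. Moreover, $U_k=E_k/\varphi_k-V\in\ker\varphi$ satisfies $U_{k+1}=\mathcal T(U_k)+o(1)$, so $U_k\to0$. Applying $\varphi$ to (3.1) now gives
$$\varphi_{k+1}=\varphi_k-\big(\langle W,VDV\rangle+o(1)\big)\varphi_k^2.$$
Hence $1/\varphi_{k+1}-1/\varphi_k\to\langle W,VDV\rangle>0$, and the result follows. □

## 4. Divergence for a special noise operator

Theorem 1.2 becomes false if the hypothesis $\mathcal R(X_0)\le0$ is simply replaced by $X_0\ge X_+$.

**Theorem 4.1.** *There is an equation* (1.1) *with real data, $n=16$, $A=-\frac12I$, $C=I$, $m=2$ and $\Pi(X)=\sum_iN_i^*XN_i$, for which* (H) *holds, $X_+$ is stabilizing, and the following is true. For some $X_0\ge X_+$ with $DX_0=DX_+$, the iterates of* (1.3) *satisfy $\|X_k\|\to\infty$.*

This $X_0$ is stabilizing, and Newton's method takes it to $X_+$ in one step.

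We use the local stable manifold theorem in the following form [6, Theorem 5.1]. Let $f$ be a $C^1$ map near a fixed point $\xi\in\mathbb R^d$, not necessarily invertible. Let $\mathcal E$ be the spectral subspace of $f'(\xi)$ for the eigenvalues in the open unit disc. Then there is a $C^1$ manifold through $\xi$, tangent to $\mathcal E$, whose points have orbits that stay near $\xi$ and converge to it.

*Proof of Theorem 4.1. Step 1: an equation of order 8.* Write the diagonal blocks of orders $3,2,1,1,1$ of a real symmetric $X$ as
$$X^{(1)}=\begin{pmatrix}g&v&u\\v&z&-e\\u&-e&p\end{pmatrix},\qquad\begin{pmatrix}h&y\\y&w_0\end{pmatrix},\qquad w_1,\quad w_2,\quad w_3.$$
Let $\gamma=1-\delta$ and $\omega=1+\delta$. The small number $\delta>0$ and real positive definite $2\times2$ matrices $F_0,\ldots,F_3$ will be chosen in Step 3. Define $\Pi_0(X)$ to be block diagonal, with blocks
$$N^TX^{(1)}N+\Big(\sum_{j=0}^3w_jF_j\Big)\oplus0,\qquad\begin{pmatrix}p+\omega^2w_3&\omega^2w_3\\\omega^2w_3&\omega^2w_3\end{pmatrix},\qquad w_0,\quad w_1,\quad w_2,$$
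where $N(x_1,x_2,x_3)^T=(0,-x_1,\gamma x_3)^T$. This is a sum of real congruences. Take $A=-\frac12I$, $C=2I$ and $D_0=\operatorname{diag}(1,0,0,1,0,0,0,0)$.

For large $\zeta$, the positive definite matrix
$$Z=\operatorname{diag}(1,\zeta,\tfrac12)\oplus\begin{pmatrix}1&1\\1&2\end{pmatrix}\oplus\operatorname{diag}(3,4,5)$$
makes $\Pi_0(Z)-Z$ negative definite on $\ker(D_0Z)$. Hence $\mathcal R'_{tZ}(Z)=\Pi_0(Z)-Z-2tZD_0Z<0$ for large $t$, and $tZ$ is stabilizing. Since $0$ is a subsolution, Theorem 1.1 gives a maximal solution $X^\flat\ge0$. It is real and block diagonal, like the Newton iterates from $tZ$.

*Step 2: scaling.* The iteration preserves real block diagonal matrices. For $\epsilon,\eta>0$, multiply

- $g,v,y$ by $\epsilon$, and $z,w_0,\ldots,w_3$ by $\epsilon^2$;
- $u,h$ by $\epsilon\eta$, $e$ by $\epsilon^2\eta$, and $p$ by $\epsilon^2\eta^2$.

We keep the same letters for the scaled entries. A prime denotes the next iterate, and $[a,b]=ab'+a'b-ab$. Then (1.3) reads
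$$\begin{pmatrix}\epsilon g'+[g,g]-z&\epsilon v'+[g,v]\\ \epsilon v'+[g,v]&z'+[v,v]\end{pmatrix}=\sum_jw_jF_j+2\epsilon^2I,\tag{4.1}$$
$$\epsilon u'+[g,u]=\gamma e,\qquad e'=[u,v],\qquad p'+[u,u]=\gamma^2p+2\epsilon^2\eta^2,\tag{4.2}$$
$$\epsilon\eta h'+[h,h]=p+\eta^2\omega^2w_3+2\epsilon^2\eta^2,\qquad\epsilon\eta y'+[h,y]=\eta\omega^2w_3,\tag{4.3}$$
$$w_0'+[y,y]=\omega^2w_3+2\epsilon^2,\qquad w_j'=w_{j-1}+2\epsilon^2\quad(j=1,2,3).\tag{4.4}$$
These equations define a smooth map near every point with $g,h>0$ and $\epsilon=\eta=0$.

*Step 3: a self-similar orbit for $\epsilon=\eta=0$.* Take $y=0$ and start from $(w_0,\ldots,w_3)=(1,\delta,\delta,\delta)$. Four steps of (4.4) multiply this vector by $\omega^2$. Prescribe the following values.

| $k$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $g_k$ | 2 | 9 | 5 | 3 | $2\omega$ |
| $v_k$ | 1 | 8 | 4 | 2 | $\omega$ |
| $z_k$ | 2 | 3 | 3 | $9/4$ | $2\omega^2$ |

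Let $E_k$ be the left side of (4.1) at step $k$. For $\delta=0$, the matrices $E_0,\ldots,E_3$ are
$$\begin{pmatrix}30&23\\23&18\end{pmatrix},\quad\begin{pmatrix}6&4\\4&3\end{pmatrix},\quad\begin{pmatrix}2&2\\2&9/4\end{pmatrix},\quad\begin{pmatrix}3/4&1\\1&2\end{pmatrix},$$
all positive definite. The four equations (4.1) form a linear system for the $F_j$, whose coefficient matrix is the identity at $\delta=0$. For small $\delta$ it has a solution with all $F_j>0$, and we choose this solution.

The first two equations in (4.2) are linear in $(u,e)$. At $\delta=0$, their matrix over four steps is
$$\frac1{270}\begin{pmatrix}1&1\\-1&2\end{pmatrix}\begin{pmatrix}2&1\\-2&4\end{pmatrix}\begin{pmatrix}4&1\\-4&8\end{pmatrix}\begin{pmatrix}-7&1\\7&1\end{pmatrix}=\frac1{135}\begin{pmatrix}210&10\\357&-1\end{pmatrix}.$$
The eigenvalues solve $135\tau^2-209\tau-28=0$. One is simple and exceeds $1$, and its eigenvector has $u\ne0$. By continuity, we can fix a small $\delta>0$ for which there are $\tau>\omega$ and a real solution with
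$$u_0\ne0,\qquad u_4=\tau u_0,\qquad e_4=\tau\omega e_0.$$
Since $\tau^2\ne\gamma^8$, we can choose $p_0$ so that $p_4=\tau^2p_0$.

We claim that $d_k=p_k-e_k^2/z_k>0$. For real $c$ and $b=-(v_kc+u_k)/g_k$, equations (4.1) and (4.2) give
$$z_{k+1}c^2-2e_{k+1}c+p_{k+1}=z_kb^2+2\gamma e_kb+\gamma^2p_k+(b,c)E_k(b,c)^T.$$
Minimizing over $c$ gives $d_{k+1}\ge\gamma^2d_k$. The inequality is strict for $k=0$, because $u_0\ne0$ implies $(b,c)\ne0$. So $\tau^2d_0=d_4>\gamma^8d_0$, and the claim follows.

In particular $p_k>0$, and (4.3) becomes $h_{k+1}=(h_k^2+p_k)/(2h_k)$. For $h_0>0$ we have $h_4\ge\sqrt{p_3}$, while $h_4/h_0\to1/16$ as $h_0\to\infty$. Thus $h_4=\tau h_0$ for some $h_0>0$.

*Step 4: divergent orbits.* Let $f$ act on the twelve scaled entries and on $(\epsilon,\eta)$ as follows. Perform four steps of (4.1)–(4.4), and then rescale to the parameters $(\epsilon/\omega,\ \eta\omega/\tau)$. Step 3 provides a fixed point $\xi$ of $f$ with $\epsilon=\eta=0$, near which $f$ is smooth.

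The projection $\pi$ onto $(\epsilon,\eta)$ satisfies $\pi f'(\xi)=\operatorname{diag}(1/\omega,\omega/\tau)\,\pi$. Both diagonal entries lie in $(0,1)$. Hence $\pi$ vanishes on the spectral complement of $\mathcal E$ and maps $\mathcal E$ onto $\mathbb R^2$.

For all small $\epsilon,\eta>0$, the stable manifold therefore contains a point near $\xi$ with these parameters. Let $X(\epsilon,\eta)$ be the corresponding unscaled matrix. Along its orbit the scaled entry $z$ stays away from zero and the parameter $\epsilon$ tends to zero. So the norms of the unscaled iterates tend to infinity.

*Step 5: the initial matrix.* Partition matrices of order 16 into blocks $X_{ij}$ of order 8, and take
$$A=-\tfrac12I,\qquad C=I,\qquad D=D_0\oplus0,\qquad\Pi(X)=\big(\Pi_0(X_{11})+X_{22}\big)\oplus0.$$
The matrix $X=X^\flat\oplus I\ge0$ solves (1.1), and $\mathcal R'_X(X)=-I-XDX<0$. It is therefore stabilizing, and equals $X_+$ by Theorem 1.1. With $\tilde X=X(\epsilon,\eta)$, put
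$$M=\tilde X+X^\flat D_0\tilde X+\tilde XD_0X^\flat-X^\flat D_0X^\flat-\Pi_0(X^\flat)-I,\qquad X_0=X^\flat\oplus M.$$
Then $DX_0=DX_+$ and $X_1=\tilde X\oplus I$. From then on, the first block follows the divergent orbit of Step 4.

It remains to ensure $M\ge I$. Fix $\eta$, let $\epsilon\to0$, and separate the indices $1,4$ from the other six. For some $c>0$, the two diagonal blocks of $M-I$ are eventually at least $c\epsilon^{-1}I$ and $c\epsilon^{-2}I$. Here we use the positivity of $g$, $h$, $z$, $d_0$ and the $w_j$ at $\xi$. The off-diagonal block is $O(\epsilon^{-1})$. Taking a Schur complement shows that $M>I$ for small $\epsilon$. □

## 5. Improvement of the iteration for general noise

Divergence can be prevented by occasionally postponing the update of the argument of $\Pi$. Fix any $\sigma>0$, put $Z_0=X_0$, and solve
$$\mathcal L_{X_k}(X_{k+1})=-\Pi(Z_k)-X_kDX_k-C.\tag{5.1}$$
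We *accept* $X_{k+1}$, setting $Z_{k+1}=X_{k+1}$, if
$$X_{k+1}\le Z_k\qquad\text{or}\qquad(k+1)\|D(X_{k+1}-X_k)\|\le\sigma.\tag{5.2}$$
Otherwise $Z_{k+1}=Z_k$. Each step still solves one Lyapunov equation. The proof below compares (5.1) with the method of [4, 7, 8], in which (2.2) is solved exactly before each update.

**Theorem 5.1.** *Assume* (H), *and let $X_0$ be admissible. Then* (5.1)–(5.2) *is well defined, and the following hold.*

1. *$Z_k\to X_+$.*
2. *If $\mathcal R(X_0)\le0$, then $Z_k=X_k$ for all $k$, so the method is* (1.3).
3. *If $X_+$ is stabilizing, the method coincides with* (1.3) *after finitely many steps.*

*Proof.* By Lemma 2.2, $A-DX_k$ is stable and $X_k,Z_k\ge\underline X$ for all $k$.

If $Z_k=X_k$ and $\mathcal R(X_k)\le0$, then $X_{k+1}-X_k=\mathcal S_k(\mathcal R(X_k))\le0$, so the first test in (5.2) succeeds. Whenever that test succeeds, (2.1) gives $\mathcal R(X_{k+1})\le0$. Thus one success is followed by successes forever, and the iterates then decrease to $X_+$ by Lemma 2.3. This proves item 2, and we may assume that the first test never succeeds.

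Infinitely many iterates are accepted. Otherwise a tail of $\{X_k\}$ would be a decreasing, convergent Newton sequence for (2.2). Taking traces would give $\sum\|X_{k+1}-X_k\|<\infty$, which contradicts the permanent failure of the second test. Let $V_0=X_0$, and let $V_1,V_2,\ldots$ be the accepted iterates. By (2.1) and (5.2),
$$\mathcal R(V_{j+1})=\Pi(V_{j+1}-V_j)-\Omega_j,\qquad\Omega_j\to0.$$

Let $K$ be stabilizing, with Newton successor $K'$. By (1.2), $\mathcal R(V_{j+1})\le\mathcal R'_K(V_{j+1}-K')$. Therefore
$$V_{j+1}-K'\le\mathcal S_K\Pi(V_j-K')+\mathcal S_K(\Omega_j),$$
and $V_j\le K'+o(1)$. By Theorem 1.1, $K'$ can be taken arbitrarily close to $X_+$.

For a lower bound, put $U_0=\underline X$ and let $U_{j+1}$ be the maximal solution of (2.2) with $Z=U_j$. By induction and Theorem 1.1, this matrix exists, $U_{j+1}\ge U_j$, and $\mathcal R(U_{j+1})=\Pi(U_{j+1}-U_j)\ge0$. So the $U_j$ are bounded by $X_+$ and increase to a solution of (1.1), which is $X_+$ by Lemma 2.3. If $V_j\ge U_j$, then
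$$\mathcal R(U_{j+1})+\Pi(V_j-U_{j+1})=\Pi(V_j-U_j)\ge0,$$
and Lemma 2.2 gives $V_{j+1}\ge U_{j+1}$. Hence $V_j\to X_+$, which is item 1.

Now let $X_+$ be stabilizing. The map $\Phi(X,Z)=\mathcal S_X(\Pi(Z)+XDX+C)$ has partial derivatives $0$ and $\mathcal S_{X_+}\Pi$ at $(X_+,X_+)$. In a suitable norm $|\cdot|$, on a small ball about $X_+$, we thus have
$$|\Phi(X,Z)-\Phi(\tilde X,\tilde Z)|\le a|X-\tilde X|+b|Z-\tilde Z|,\qquad a+b<1.$$
Let $X_k$ be an accepted iterate in this ball, and put $e_k=|X_k-X_+|$. The iterates up to and including the next accepted one, $X_{k'}$, lie within $(a+b)e_k$ of $X_+$. Also
$$|X_{k+i+1}-X_{k+i}|\le2a^ie_k\qquad(0\le i<k'-k).$$
By (5.2), $k'-k=O(\log k)$. So $k'e_{k'}\le(a+b+o(1))\,ke_k$, and $ke_k\to0$ along the accepted iterates. Eventually, therefore, the second test succeeds immediately after every acceptance. This proves item 3. □
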